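# RATES OF CONVERGENCE FOR TSENG-TYPE PRIMAL-DUAL MINIMIZATION FROM PRIMAL GROWTH OR RANDOM PRIMAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove rates of convergence for the primal iterates of Tseng's algorithm on convex-concave saddle point problems, and hence of the Combettes-Pesquet method for composite convex minimization. No growth, uniqueness or compactness is required of the dual problem. Under the usual qualification condition, growth of order $p\ge2$ of the primal objective on bounded sets forces the distance to the set of minimizers to be $O(n^{-1/(2p-2)})$, provided that the minimizer is unique, the primal space is finite dimensional, or $p\ge3$. For a finite dimensional primal space, the rate $O(n^{-1/2})$ holds without any growth assumption for almost every linear term in the objective that admits a saddle point. Summable errors add only their Cauchy modulus to the number of iterations. As uniform bounds, both rates have optimal exponents.

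**Keywords:** Splitting algorithms, Tseng's algorithm, saddle point problems, growth conditions, rates of convergence, smoothed analysis

**MSC2010 Classification:** 47J25, 47H05, 49M27, 90C25.

## 1. Introduction

This paper studies how fast the primal iterates of the splitting method of Combettes and Pesquet [9] approach a solution. That method runs Tseng's algorithm [22], in the inexact form of [6], on the product of a primal and a dual space. Building on [21], Kohlenbach and Pischke [17] gave a rate of convergence when the primal operator and all dual operators are uniformly monotone. If only the primal operator is, they obtain a rate of metastability, the obstacle being that quasi-Fejér monotonicity is available for the primal-dual pair but not for its components. Without uniform monotonicity, they obtain rates of metastability when all spaces are finite dimensional, and they note that computable rates of convergence need not exist.

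For descent methods, rates follow from the growth of the objective around its minimizers [3]. It is natural to ask whether this information also suffices for a primal-dual method, whose dual problem depends on the chosen splitting and may be badly behaved. We show that it does.

Concretely, for convex-concave saddle point problems, any modulus that bounds the *primal* error of approximate saddle points yields an explicit rate for the primal iterates (cf. Theorem 3.6). For the error-free method of [9], under the usual qualification condition, growth of order $p\ge2$ of the objective on bounded sets then gives
$$\operatorname{dist}(x_n,\operatorname{argmin})=O\big(n^{-1/(2p-2)}\big)$$
if the minimizer is unique, the primal space is finite dimensional, or $p\ge 3$ (cf. Theorem 4.1).

Because the hypothesis concerns only the primal problem, it can be secured by perturbing only the linear term $z$ of the objective. Let the primal space have dimension $d$, and let $z$ be Gaussian with covariance $\sigma^2\mathrm{Id}$. Outside an event of probability $\delta$, whenever a saddle point exists and $R$ bounds its norm and its distance to the starting point, the error-free iterates satisfy
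$$\|x_n-\bar x\|\le C\Big(1+\frac{\sqrt d\,R}{\beta\sigma\delta}\Big)\frac R{\sqrt n}$$
(cf. Theorems 3.10 and 4.2). Here $1/\beta$ is the Lipschitz constant of the forward operator, and $C$ depends only on the range of the step sizes relative to $\beta$. The constraints and composite terms are not perturbed, and the dual spaces may be infinite dimensional. For almost every $z$ admitting a saddle point, we also obtain an $O(1/n)$ residual for the last iterate of the Chambolle-Pock method (cf. Theorem 4.4).

Both exponents are optimal for uniform bounds on the method of [9]. For general saddle point problems, so is the factor $\sqrt d\,R/(\beta\sigma\delta)$. For general monotone inclusions, the primal error bound that gives $n^{-1/2}$ here allows errors of order $n^{-1/4}$ (cf. Section 5).

The proof starts from the elementary fact that, along the continuous saddle flow, the derivative of the Lagrangian is $\|\dot v\|^2-\|\dot x\|^2$. Hence the dual variable cannot move fast for long unless the primal variable does too. A proximal orbit changes its velocity slowly, so a primal component confined to a small set has to be slow. We transfer this to Tseng's algorithm by comparing its iterates with proximal orbits over suitable time windows. This comparison takes the place of Fejér monotonicity of the component.

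The closest earlier results are of three kinds. First, without regularity one has $O(1/n)$ bounds on the gap at ergodic averages and $O(n^{-1/2})$ bounds on residuals [4, 5, 10, 18], and last iterates can be slower than averages [14]. Second, better rates for the iterates are known under regularity of the full primal-dual problem [12, 13, 16], or under strong convexity or smoothness of individual terms [4, 8, 11]. Partial notions of subregularity are studied in [23], and primal growth is exploited by a multi-stage method with averaging and varying penalties in [25]. Third, linear rates with high probability are known for matrix games and linear programs with random matrices [1, 24]. Our results concern the unmodified iterates, for general convex data, under hypotheses on one side only.

Section 2 fixes notation. Section 3 treats Tseng's algorithm, Section 4 applies the results to primal-dual methods, and Section 5 contains the lower bounds.

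## 2. Preliminaries

We refer to [2] for standard facts on convex functions and monotone operators. Let $\mathcal H,\mathcal G$ be real Hilbert spaces and $\mathcal K=\mathcal H\oplus\mathcal G$. We regard $\mathcal H$ as a subspace of $\mathcal K$, with orthogonal projection $P$. We write $J_T=(\mathrm{Id}+T)^{-1}$ and identify operators with their graphs.

Let $S_1\subseteq\mathcal H$ and $S_2\subseteq\mathcal G$ be convex, and let $\Lambda:S_1\times S_2\to\mathbb R$ be convex in the first and concave in the second variable. Define $T_\Lambda$ to consist of the pairs $(q,t)$, with $q=(x,v)\in S_1\times S_2$ and $t=(t^1,t^2)$, such that
$$\Lambda(x',v)\ge\Lambda(q)+\langle t^1,x'-x\rangle,\qquad \Lambda(x,v')\le\Lambda(q)-\langle t^2,v'-v\rangle$$
for all $(x',v')\in S_1\times S_2$. Subtracting these inequalities gives
$$\Lambda(x,v')-\Lambda(x',v)\le\langle t,q-(x',v')\rangle.\tag{2.1}$$
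If also $(q',t')\in T_\Lambda$ with $q'=(x',v')$, then estimating $\Lambda(x',v)$ from below at $q$ and from above at $q'$ gives
$$\Lambda(q')-\Lambda(q)\ge\langle t,P(q'-q)\rangle-\langle t',(\mathrm{Id}-P)(q'-q)\rangle.\tag{2.2}$$
In particular, $T_\Lambda$ is monotone.

A *saddle operator* is a maximally monotone operator of the form $T_\Lambda$. Its zeros are the saddle points of $\Lambda$, and they form a product $X\times V$ of closed convex sets. For a zero $\bar w$ and $(q,t)\in T_\Lambda$, two applications of (2.2) yield
$$|\Lambda(q)-\Lambda(\bar w)|\le\|t\|\,\|q-\bar w\|.\tag{2.3}$$

## 3. Tseng's splitting algorithm for saddle point problems

Let $A:\mathcal K\to2^{\mathcal K}$ be maximally monotone and let $B:\mathcal K\to\mathcal K$ be monotone and $\frac1\beta$-Lipschitzian. Assume that $T:=A+B$ is a saddle operator $T_\Lambda$ with $\operatorname{zer}T=X\times V\ne\emptyset$. Given an integer $k\ge2$ and $(\gamma_n)\subseteq[\beta/k,(1-1/k)\beta]$, the iteration of [6] reads
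$$(*)\qquad\begin{cases}y_n:=w_n-\gamma_n(Bw_n+a_n),\\ \hat w_n:=J_{\gamma_nA}y_n+b_n,\\ w_{n+1}:=w_n-y_n+\hat w_n-\gamma_n(B\hat w_n+c_n).\end{cases}$$
The primal iterates are $x_n:=Pw_n$ and $\hat x_n:=P\hat w_n$.

Put $e_n:=3\beta\|a_n\|+2\|b_n\|+\beta\|c_n\|$, and let $\alpha:(0,\infty)\to\mathbb N$ satisfy $\sum_{n\ge\alpha(\varepsilon)}e_n\le\varepsilon$. Without errors, we take $\alpha=0$. We fix a zero $\bar w=(\bar x,\bar v)$ and $R>0$ with
$$\|w_0-\bar w\|+\sum_{n=0}^\infty e_n\le R.\tag{3.1}$$
We use the constants
$$M:=2^{10}k^7,\qquad c:=4k^2M^2,$$
which we have not tried to optimize.

Multiplying $A,B,\Lambda,a_n,c_n$ by $\beta$ and dividing $\gamma_n$ by $\beta$ changes neither the iterates nor $e_n$. **In Lemmas 3.1, 3.2, 3.4 and 3.5 we therefore assume $\beta=1$.**

### 3.1. Basic lemmas

As in [6, 17], we use the error-free quantities
$$\tilde w_n:=J_{\gamma_nA}(w_n-\gamma_nBw_n),\qquad u_n:=\gamma_n^{-1}(w_n-\tilde w_n)+B\tilde w_n-Bw_n\in T\tilde w_n.$$
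For $t=0$, the last estimate below is the usual Fejér inequality of [20, 22].

**Lemma 3.1.** *For every $n$,*
$$\|\hat w_n-\tilde w_n\|\le e_n,\qquad\|w_{n+1}-(w_n-\gamma_nu_n)\|\le e_n,\qquad\|w_n-\tilde w_n\|\le k\gamma_n\|u_n\|.$$
*Moreover, for all $(q,t)\in T$,*
$$\|w_n-\gamma_nu_n-q\|^2\le\|w_n-(q+\gamma_nt)\|^2-\frac{\gamma_n^2}{8k}\|u_n\|^2+k\|t\|^2.$$

*Proof.* Write $\gamma=\gamma_n$ and $w'=w_n-\gamma u_n=\tilde w_n-\gamma(B\tilde w_n-Bw_n)$. Resolvents are nonexpansive, so $\|\hat w_n-\tilde w_n\|\le\|a_n\|+\|b_n\|$. Together with
$$w_{n+1}-w'=\gamma(a_n-c_n)+(\hat w_n-\tilde w_n)-\gamma(B\hat w_n-B\tilde w_n),$$
this gives the first two claims.

Put $D=w_n-\tilde w_n$ and $\theta=1-1/k$. Then $\|w'-\tilde w_n\|\le\theta\|D\|$, whence $\|D\|/k\le\gamma\|u_n\|\le2\|D\|$. This contains the third claim. Finally, by monotonicity of $T$ and Young's inequality,
$$\begin{aligned}\|w_n-q-\gamma t\|^2-\|w'-q\|^2&=\|D-\gamma t\|^2-\|w'-\tilde w_n\|^2+2\gamma\langle u_n-t,\tilde w_n-q\rangle\\&\ge(\theta-\theta^2)\|D\|^2-(k-1)\gamma^2\|t\|^2.\end{aligned}$$
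Since $\theta-\theta^2\ge1/(2k)$, the last claim follows. □

**Lemma 3.2.** *Let $m\in\mathbb N$ and $q_0\in\mathcal K$. Define $q_{j+1}:=J_{\gamma_{m+j}T}q_j$ and $t_{j+1}:=(q_j-q_{j+1})/\gamma_{m+j}$. Then, for every $N$,*
$$\Big(\|w_{m+N}-q_N\|^2+\frac1{8k}\sum_{n=m}^{m+N-1}\gamma_n^2\|u_n\|^2\Big)^{1/2}\le\|w_m-q_0\|+\Big(k\sum_{j=1}^N\|t_j\|^2\Big)^{1/2}+\sum_{n\ge m}e_n.$$
*In particular, $\|w_n-\bar w\|\le R$, $\|\tilde w_n-\bar w\|\le2R$ and $\|u_n\|\le2k^2R$ for all $n$.*

*Proof.* For $0\le j\le N$, set
$$Q_j:=\Big(\|w_{m+j}-q_j\|^2+\frac1{8k}\sum_{n=m}^{m+j-1}\gamma_n^2\|u_n\|^2+k\sum_{i=j+1}^N\|t_i\|^2\Big)^{1/2}.$$
Lemma 3.1, applied to $(q_{j+1},t_{j+1})\in T$, and the triangle inequality in $\mathbb R^2$ give $Q_{j+1}\le Q_j+e_{m+j}$. Summing proves the inequality.

The choice $m=0$, $q_0=\bar w$ gives $\|w_n-\bar w\|\le R$ and $\|u_n\|\le k\sqrt{8k}\,R\le2k^2R$. The bound on $\tilde w_n$ follows from $\bar w=J_{\gamma_nA}(\bar w-\gamma_nB\bar w)$. □

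### 3.2. Rates of convergence under a primal regularity assumption

The following notion is a one-sided variant of the moduli of regularity of [16].

**Definition 3.3.** A *primal modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that
$$\operatorname{dist}(Pq,X)\le\omega(s)\quad\text{whenever }(q,t)\in T,\ \|q-\bar w\|\le2R,\ \beta\|t\|\le s.$$

We also fix $\rho\in[0,\infty]$ such that $\bar x+y\in X$ for all $y\in\operatorname{span}(X-\bar x)$ with $\|y\|\le\rho$. The value $\rho=0$ is always admissible. If $X=\{\bar x\}$, we can take $\rho=\infty$. If $\mathcal H$ is finite dimensional, we obtain $\rho>0$ by choosing $\bar x$ in the relative interior of $X$. With $1/0=\infty$ and $1/\infty=0$, define
$$\eta(s):=\max\Big\{\omega(s),\ s,\ \sqrt{Rs},\ \min\big\{R\sqrt{s/\rho},\,(R^2s)^{1/3}\big\}\Big\},\qquad N(s):=M^2\Big\lceil \frac{M\eta(s)}s\Big\rceil^2.$$
The function $\eta$ is nondecreasing, it tends to $0$ at $0$ if $\omega$ does, and $N(s)\le4M^4(\eta(s)/s)^2$.

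The next lemma is the main step, and it is where the saddle structure enters.

**Lemma 3.4.** *Let $\omega$ be a primal modulus. Let $(q_j,t_j)\in T$, $j\ge0$, satisfy $q_j=q_{j-1}-\lambda_jt_j$ with $\lambda_j\in[1/k,1]$ for $j\ge1$. If $\|q_0-\bar w\|\le2R$ and $\|t_0\|\le s$, then for $N=N(s)$,*
$$\sum_{j=1}^N\|t_j\|^2\le\frac{9k^3}MNs^2.$$

*Proof.* Monotonicity gives $\langle t_{j-1}-t_j,t_j\rangle\ge0$, so that $\|t_j-t_{j-1}\|^2\le\|t_{j-1}\|^2-\|t_j\|^2$. Hence
$$\|t_j\|\le s,\qquad\sum_{j=1}^N\|t_j-t_{j-1}\|\le s\sqrt N.\tag{3.2}$$
Also $\|q_j-\bar w\|\le2R$, as $q_j=J_{\lambda_jT}q_{j-1}$. The projection $\pi_j$ of $Pq_j$ onto $X$ therefore satisfies $\|Pq_j-\pi_j\|\le\omega(s)$.

We first reduce the claim to the primal velocities. By (2.2),
$$\begin{aligned}\Lambda(q_j)-\Lambda(q_{j-1})&\ge\lambda_j\big(\|(\mathrm{Id}-P)t_j\|^2-\langle t_{j-1},Pt_j\rangle\big)\\&\ge\lambda_j\big(\|t_j\|^2-2\|Pt_j\|^2-s\|t_j-t_{j-1}\|\big).\end{aligned}$$
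Summing, and using (2.3) and (3.2), we get
$$\frac1k\sum_{j=1}^N\|t_j\|^2\le4Rs+s^2\sqrt N+2\sum_{j=1}^N\|Pt_j\|^2.\tag{3.3}$$

Next we estimate the primal velocities. Put $\chi:=\eta(s)/s$ and $l:=\lceil M\chi\rceil$, so that $N=M^2l^2$. For $l<j\le N$, let
$$\tau_j:=\sum_{i=j-l+1}^j\lambda_i\ge\frac lk,\qquad O_j:=\sum_{i=j-l+1}^j\|t_i-t_{i-1}\|.$$
We have $q_{j-l}-q_j=\sum_{i=j-l+1}^j\lambda_it_i$, with $\|t_i-t_j\|\le O_j$ for each $i$ in this sum. Thus
$$\tau_j\big(\|Pt_j\|^2-sO_j\big)\le\langle t_j,Pq_{j-l}-Pq_j\rangle\le2s\omega(s)+\langle t_j,\pi_{j-l}-\pi_j\rangle.$$
By (3.2), $\sum_jO_j\le ls\sqrt N$. Consequently,
$$\sum_{j=1}^N\|Pt_j\|^2\le ls^2+ls^2\sqrt N+\frac{2kNs\omega(s)}l+\Xi,\qquad\Xi:=\sum_{j=l+1}^N\frac{\langle t_j,\pi_{j-l}-\pi_j\rangle}{\tau_j}.\tag{3.4}$$

The term $\Xi$ accounts for motion along $X$ and vanishes if $X$ is a singleton. To bound it, let $Z\subseteq\operatorname{zer}T$ be a closed convex set containing $\bar w$, with projection $P_Z$. The function $\operatorname{dist}(\cdot,Z)^2$ is convex with gradient $2(\mathrm{Id}-P_Z)$, so
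$$0\le2\lambda_j\langle t_j,q_j-P_Zq_j\rangle\le\operatorname{dist}(q_{j-1},Z)^2-\operatorname{dist}(q_j,Z)^2.$$
It follows that
$$\sum_{j\ge1}\langle t_j,q_j-P_Zq_j\rangle\le2kR^2.\tag{3.5}$$
We use this in two ways.

For $Z=X\times\{\bar v\}$, we have $P_Zq_j=(\pi_j,\bar v)$. As $(\pi_{j-l},\bar v)$ is a zero of $T$, monotonicity gives $\langle t_j,\pi_{j-l}-\pi_j\rangle\le\langle t_j,q_j-P_Zq_j\rangle$. Hence $\Xi\le2k^2R^2/l$.

If $0<\rho<\infty$, then $\langle t_j,y\rangle\le\langle t_j,q_j-\bar w\rangle$ for all $y\in\operatorname{span}(X-\bar x)$ with $\|y\|\le\rho$, because $\bar w+y$ is a zero. Since $\|\pi_{j-l}-\pi_j\|\le\tau_js$, the $j$-th term of $\Xi$ is at most $(s/\rho)\langle t_j,q_j-\bar w\rangle$. Then (3.5) with $Z=\{\bar w\}$ gives $\Xi\le2kR^2s/\rho$. This extends to $\rho=\infty$ by taking limits.

Combining these bounds with (3.3) and (3.4), we obtain
$$\frac1{kNs^2}\sum_{j=1}^N\|t_j\|^2\le\frac{4R}{Ns}+\frac{5l}{\sqrt N}+\frac{4k\omega(s)}{ls}+4k^2\min\Big\{\frac{R^2}{\rho Ns},\frac{R^2}{lNs^2}\Big\}.$$
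By the definition of $\eta$, we have $R/s\le\chi^2$ and $\omega(s)/s\le\chi$, and at least one of $R^2/(\rho s)\le\chi^2$ and $R^2/s^2\le\chi^3$ holds. The right-hand side is therefore at most $(9+4k+4k^2)/M\le9k^2/M$. □

**Lemma 3.5.** *Let $\omega$ be a primal modulus and $N=N(s)$. Suppose that $\|u_m\|\le s$ and $\sum_{n\ge m}e_n\le\eta(s)$. Then:*

1. *$\|u_n\|\le s/2$ for some $n$ with $m<n<m+N$.*
2. *$\operatorname{dist}(x_n,X),\operatorname{dist}(\hat x_n,X)\le M^2\eta(s)$ for all $n$ with $m\le n<m+N$.*

*Proof.* Consider the orbit of Lemma 3.2 with $q_0=\tilde w_m$, and put $t_0=u_m$. Lemma 3.4 applies to it. Note that
$$M^{3/2}\eta(s)\le s\sqrt{N/M}\le2M^{3/2}\eta(s).$$
The right-hand side in Lemma 3.2, for $N$ and hence for every smaller index, is thus at most
$$ks+3k^2s\sqrt{N/M}+\eta(s)\le\Delta:=4k^2s\sqrt{N/M}.$$
Therefore
$$\sum_{n=m+1}^{m+N-1}\|u_n\|^2\le8k^3\Delta^2=\frac{Ns^2}8\le(N-1)\frac{s^2}4,$$
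which proves (1).

For $m\le n<m+N$, we also get $\|w_n-q_{n-m}\|\le\Delta$ and $\gamma_n\|u_n\|\le\sqrt{8k}\,\Delta$. Hence $\operatorname{dist}(x_n,X)\le\omega(s)+\Delta$ and, by Lemma 3.1, $\|\hat w_n-w_n\|\le\eta(s)+k\sqrt{8k}\,\Delta$. Since $\Delta\le8k^2M^{3/2}\eta(s)$ and $\sqrt M=32k^{7/2}$, both distances in (2) are at most
$$\big(2+26k^{7/2}M^{3/2}\big)\eta(s)\le M^2\eta(s).\qquad\square$$

**Theorem 3.6.** *Let $\omega$ be a primal modulus, let $s>0$, and let $I\in\mathbb N$ be least with $2^Is\ge2k^2R$. Then*
$$\operatorname{dist}(x_n,X),\ \operatorname{dist}(\hat x_n,X)\le M^2\eta(s)\qquad\text{for all }\ n\ge\alpha(\eta(s))+4M^4\sum_{i=1}^I\Big(\frac{\eta(2^is)}{2^is}\Big)^2.$$

*Proof.* We may assume $\beta=1$. At $m=\alpha(\eta(s))$, Lemma 3.2 gives $\|u_m\|\le2^Is$. From this index on, the error condition of Lemma 3.5 holds at every level $2^is$, $i\ge0$.

Applying Lemma 3.5(1) at the levels $2^Is,\dots,2s$ produces an index $m_0\ge m$ with $\|u_{m_0}\|\le s$ that does not exceed the stated bound. Applying it repeatedly at the fixed level $s$ produces $m_0<m_1<\cdots$ with $\|u_{m_i}\|\le s$ and $m_{i+1}-m_i<N(s)$. Lemma 3.5(2) now covers every $n\ge m_0$. □

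For $p\ge2$ and $\mu>0$, consider the primal error bound
$$(E_p)\qquad\mu\operatorname{dist}(Pq,X)^p\le4R\|t\|\quad\text{for all }(q,t)\in T\text{ with }\|q-\bar w\|\le2R.$$

**Theorem 3.7.** *Assume $(E_p)$, and assume that $\rho>0$ or $p\ge3$. Put*
$$\kappa:=1+\frac1{\beta\mu R^{p-2}}+\frac R\rho,$$
*omitting the last term if $p\ge3$. Then, for $0<\varepsilon\le R$,*
$$\operatorname{dist}(x_n,X),\ \operatorname{dist}(\hat x_n,X)\le\varepsilon\qquad\text{for all }\ n\ge\alpha(\varepsilon/M^2)+4c^{2p}\kappa^2(R/\varepsilon)^{2p-2}.$$
*In particular, if $p=2$ and there are no errors, then $\operatorname{dist}(x_n,X)\le2c^2\kappa R/\sqrt n$ for all $n\ge1$.*

*Proof.* By $(E_p)$, the function $\omega(s):=4k^2R(\kappa s/R)^{1/p}$ is a primal modulus. We claim that $\eta(s)=\omega(s)$ for $s\le4k^2R$. On this interval, $\omega(s)$ dominates $s$ and $\sqrt{Rs}$, and also $(R^2s)^{1/3}$ if $p\ge3$. If $p<3$ and $s\le\rho$, then $R\sqrt{s/\rho}\le R(s/\rho)^{1/p}\le\omega(s)$. If $p<3$ and $s>\rho$, then $(R^2s)^{1/3}\le4k^2R\le\omega(s)$. This proves the claim.

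Choose $s:=(R/\kappa)(\varepsilon/(cR))^p$, so that $M^2\eta(s)=\varepsilon$. All levels in Theorem 3.6 are at most $4k^2R$, and the $i$-th summand there is at most $2^{-i}(\eta(s)/s)^2$. The second term of that bound is thus at most
$$4(\varepsilon/s)^2=4c^{2p}\kappa^2(R/\varepsilon)^{2p-2}.$$
The last assertion follows since also $\operatorname{dist}(x_n,X)\le R$. □

*Remark 3.8.* If $\rho=0$ and $2\le p<3$, then $(E_p)$ implies $(E_3)$ with another constant, so the error-free rate is still $O(n^{-1/4})$. We do not claim that this is optimal. Also, replacing $\Lambda$ by $(v,x)\mapsto-\Lambda(x,v)$ turns each result into one on the dual iterates under assumptions on the dual side alone.

### 3.3. Rates of convergence for random primal data

Now let $\mathcal H=\mathbb R^d$, while $\mathcal G$ remains arbitrary. Quadratic growth of a convex function after almost every linear perturbation that admits a minimizer is a known consequence of Alexandrov's theorem. We need a quantitative form. Its proof is the classical contact set argument behind the Alexandrov-Bakelman-Pucci estimate (see [7]).

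**Lemma 3.9.** *Let $F:\mathbb R^d\to(-\infty,\infty]$ be proper and lower semicontinuous, with $\|x\|\le D$ on its domain, and let $\mu>0$. Let $\Gamma$ be the set of $z$ for which some $x_z\in\operatorname{dom}F$ satisfies*
$$F(x)\ge F(x_z)+\langle z,x-x_z\rangle+\mu\|x-x_z\|^2\quad\text{for all }x.$$
*Then $\Gamma$ is closed, and $\mathbb P(z\notin\Gamma)\le2\mu D\sqrt d/\sigma$ for $z\sim\mathcal N(z_0,\sigma^2\mathrm{Id})$.*

*Proof.* Closedness follows from compactness and lower semicontinuity. For $z,z'\in\Gamma$, adding the two inequalities gives
$$\langle z-z',x_z-x_{z'}\rangle\ge2\mu\|x_z-x_{z'}\|^2.$$
So $x_z$ is unique, and $\Psi(z):=z-2\mu x_z$ is nonexpansive on $\Gamma$. It moves points by at most $b:=2\mu D$. It is also onto $\mathbb R^d$: if $x^*$ minimizes $F-\mu\|\cdot\|^2-\langle y,\cdot\rangle$, then $z:=y+2\mu x^*$ lies in $\Gamma$, with $x_z=x^*$.

Let $\mathbb B_s$ be the ball of radius $s$ about $z_0$, empty for $s<0$. Then $\Psi(\Gamma\cap\mathbb B_s)\supseteq\mathbb B_{s-b}$. Nonexpansive maps do not increase volume, so
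$$\operatorname{vol}(\mathbb B_s\setminus\Gamma)\le\operatorname{vol}\mathbb B_s-\operatorname{vol}\mathbb B_{s-b}\le b\operatorname{area}(\partial\mathbb B_s).$$
Write the Gaussian density as $\psi(\|z-z_0\|)$, where $-\psi'(s)=s\psi(s)/\sigma^2$. By Fubini's theorem,
$$\mathbb P(z\notin\Gamma)=\int_0^\infty\operatorname{vol}(\mathbb B_s\setminus\Gamma)\frac{s\psi(s)}{\sigma^2}\,ds\le\frac b{\sigma^2}\,\mathbb E\|z-z_0\|\le\frac{b\sqrt d}\sigma.\qquad\square$$

For $z\in\mathcal H$, the operator $T-z$ is the saddle operator of $\Lambda_z(x,v):=\Lambda(x,v)-\langle z,x\rangle$. In the next theorem, $T$ itself need not have a zero.

**Theorem 3.10.** *Let $z\sim\mathcal N(z_0,\sigma^2\mathrm{Id})$ on $\mathbb R^d$, let $R>0$ and $\delta\in(0,1)$, and put*
$$\kappa:=1+\frac{6\sqrt d\,R}{\beta\sigma\delta}.$$
*There is a closed set $\Gamma$ with $\mathbb P(z\in\Gamma)\ge1-\delta$ and the following property. If $z\in\Gamma$ and $T-z$ has a zero $\bar w=(\bar x,\bar v)$ with $\|\bar w\|\le R$, then $\bar x$ is the only primal solution, and every run of $(*)$ for $A-z$ and $B$ that obeys (3.1) satisfies, for $0<\varepsilon\le R$,*
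$$\|x_n-\bar x\|,\ \|\hat x_n-\bar x\|\le\varepsilon\qquad\text{for all }\ n\ge\alpha(\varepsilon/M^2)+4c^4\kappa^2R^2/\varepsilon^2.$$

*Proof.* For $x\in S_1$ with $\|x\|\le3R$, put
$$F(x):=\sup\{\Lambda(x,v)\mid v\in S_2,\ \|v\|\le R\},$$
and put $F(x):=\infty$ elsewhere. If $T-z$ has a zero $\bar w$ of norm at most $R$, then $\bar x$ minimizes $F-\langle z,\cdot\rangle$, with value $\Lambda_z(\bar w)$. We may assume that this happens for some $z$. Then $F$ has an affine minorant, and its lower semicontinuous hull $\bar F$ is proper. Take $\Gamma$ from Lemma 3.9, applied to $\bar F$ with $D=3R$ and $\mu:=\sigma\delta/(6\sqrt d\,R)$.

Let $z\in\Gamma$ and $\bar w$ be as in the statement. Since $\bar F\le F$ and passing to the hull preserves infima, $\bar x$ also minimizes $\bar F-\langle z,\cdot\rangle$. So $x_z=\bar x$.

Now let $(q,t)\in T-z$, with $q=(x,v)$ and $\|q-\bar w\|\le2R$. Using $\Lambda_z(\bar x,v)\le\Lambda_z(\bar w)$ and (2.1), we obtain
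$$\mu\|x-\bar x\|^2\le F(x)-\langle z,x\rangle-\Lambda_z(\bar w)\le\sup_{\|v'\|\le R}\langle t,q-(\bar x,v')\rangle\le4R\|t\|.$$
The case $t=0$ and the convexity of the primal solution set show that this set is $\{\bar x\}$. Thus $(E_2)$ holds, and Theorem 3.7 applies with $\rho=\infty$. □

## 4. Applications to primal-dual splitting methods for convex minimization

Following [9, Section 4], we consider the problem
$$\text{(P)}\qquad\min_{x\in\mathcal H}\ F(x):=f(x)+h(x)-\langle z,x\rangle+\sum_{i=1}^m(g_i\,\Box\,\ell_i)(L_ix-r_i).$$
Here $z\in\mathcal H$, $r_i\in\mathcal G_i$, and the $L_i:\mathcal H\to\mathcal G_i$ are bounded linear operators between Hilbert spaces. All functions are proper, lower semicontinuous and convex, and $\Box$ is infimal convolution. The functions $h,\ell_1^*,\dots,\ell_m^*$ are differentiable with Lipschitzian gradients.

On $\mathcal G=\bigoplus_i\mathcal G_i$, put $Lx=(L_ix)_i$, $r=(r_i)_i$ and $g(y)=\sum_i(g_i\Box\ell_i)(y_i)$. Then $g$ is proper, lower semicontinuous and convex, with $g^*(v)=\sum_i(g_i^*+\ell_i^*)(v_i)$. Define
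$$\begin{aligned}A(x,v)&:=(\partial f(x)-z)\times\textstyle\prod_i(r_i+\partial g_i^*(v_i)),\\ B(x,v)&:=\big(\nabla h(x)+L^*v,\ (\nabla\ell_i^*(v_i)-L_ix)_i\big),\end{aligned}$$
and let $1/\beta$ be a Lipschitz constant of $B$. Up to the signs of the error terms, $(*)$ is then the Combettes-Pesquet method, with $\hat x_n$ being the sequence $p_{1,n}$ of [9, 17].

The maximally monotone operator $T=A+B$ is contained in $T_\Lambda$, and hence equal to it, for
$$\Lambda(x,v):=f(x)+h(x)-\langle z,x\rangle+\langle Lx-r,v\rangle-g^*(v)$$
on $\operatorname{dom}f\times\operatorname{dom}g^*$. If a saddle point $\bar w$ exists, then $X=\operatorname{argmin}F$ and $\Lambda(\bar w)=\min F$.

### 4.1. The method of Combettes and Pesquet

We use the standard qualification condition
$$\text{(Q)}\qquad E:=\bigcup_{\lambda>0}\lambda\big(\operatorname{dom}g+r-L(\operatorname{dom}f)\big)\ \text{ is a closed linear subspace of }\mathcal G.$$

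**Theorem 4.1.** *Assume (Q) and $X:=\operatorname{argmin}F\ne\emptyset$. Let $p\ge2$, and suppose that on each bounded set there is a $\mu_0>0$ with*
$$F(x)-\min F\ge\mu_0\operatorname{dist}(x,X)^p.$$
*Suppose further that $X$ is a singleton, or $\dim\mathcal H<\infty$, or $p\ge3$. Then, for $0<\varepsilon\le1$,*
$$\operatorname{dist}(x_n,X),\ \operatorname{dist}(\hat x_n,X)\le\varepsilon\qquad\text{for all }\ n\ge\alpha(\varepsilon/M^2)+C\varepsilon^{2-2p},$$
*where $C$ depends only on the problem, on $p,\beta,k$, and on a bound for $\|w_0\|+\sum_ne_n$.*

*Proof.* By (Q) and Fenchel-Rockafellar duality, a saddle point $\bar w$ exists. Unless $p\ge3$, choose it so that $\rho>0$. Let $R\ge1$ satisfy (3.1). By Theorem 3.7, it suffices to prove $(E_p)$ for some $\mu>0$.

Put $\Phi(x,y):=f(x)+h(x)-\langle z,x\rangle+g(Lx-r+y)$. The Robinson-Ursescu theorem (see [26, Section 1.3]) states that a multifunction between Banach spaces with closed convex graph is open at each point of its graph whose value lies in the algebraic interior of its range. By (Q), it applies to $(x,\lambda)\mapsto\{y\in E\mid\Phi(x,y)\le\lambda\}$ at $((\bar x,\min F),0)$. So there is a $\tau>0$ such that every $y'\in E$ with $\|y'\|\le\tau$ admits an $x'$ with
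$$\|x'-\bar x\|\le2R,\qquad\Phi(x',y')\le\min F+1.$$

Let $(q,t)\in T$, with $q=(x,v)$, $t=(t^1,y)$ and $\|q-\bar w\|\le2R$. Then $Lx-r+y\in\partial g^*(v)$. Thus $y\in E$ and, by (2.3),
$$\Phi(x,y)=\Lambda(q)+\langle y,v\rangle\le\min F+(4R+\|\bar v\|)\|t\|.$$
If $y=0$, put $x'':=x$. Otherwise, take $x'$ for $y':=-\tau y/\|y\|$, and put
$$\theta:=\frac{\|y\|}{\tau+\|y\|},\qquad x'':=(1-\theta)x+\theta x'.$$
As $(1-\theta)y+\theta y'=0$, convexity gives
$$F(x'')-\min F\le(4R+\|\bar v\|+1/\tau)\|t\|.$$
Moreover, $\|x''-\bar x\|\le2R$ and $\|x-x''\|\le4R\|t\|/\tau$. The growth condition now yields $\operatorname{dist}(x,X)\le C'(\|t\|^{1/p}+\|t\|)$, with $C'$ independent of $(q,t)$. Since also $\operatorname{dist}(x,X)\le2R$, this implies $(E_p)$. □

**Theorem 4.2.** *Let $\mathcal H=\mathbb R^d$, let the $\mathcal G_i$ be arbitrary Hilbert spaces, and fix all data of (P) except $z$. For Gaussian $z$, the Combettes-Pesquet method satisfies the conclusion of Theorem 3.10. In particular, for Lebesgue almost every $z$ for which a saddle point exists, (P) has a unique solution $\bar x$, and every error-free run satisfies*
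$$\|x_n-\bar x\|+\|\hat x_n-\bar x\|=O(n^{-1/2}).$$

*Proof.* Apply Theorem 3.10 to the operators with $z=0$, and denote its sets by $\Gamma_{R,\delta}$. The set $\bigcap_R\bigcup_j\Gamma_{R,1/j}$, over integers $R\ge1$ and $j\ge2$, has full Gaussian measure, so its complement is Lebesgue null. For $z$ in this set and a given run, choose $R$ large enough. □

*Remark 4.3.* Suppose that $\partial f+\nabla h$ is uniformly monotone at $\bar x$ with a nondecreasing modulus $\Theta$. By [17, Lemma 4.4], we have $\Theta(\varepsilon)\le2R\|t\|$ whenever $(q,t)\in T$, $\|q-\bar w\|\le2R$ and $\|Pq-\bar x\|\ge\varepsilon$. This provides a primal modulus tending to $0$. So, for (P), Theorem 3.6 replaces the rate of metastability in [17, Theorem 4.7(1)] by a rate of convergence. For quadratic $\Theta$ and no errors, our rate has order $\varepsilon^{-2}$, whereas that bound has order $\varepsilon^{-4}$ already for the zero counterfunction.

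### 4.2. The method of Chambolle and Pock

Let $h=0$ and $\ell_i^*=0$, and let $\tau_1,\tau_2>0$ satisfy $\tau_1\tau_2\|L\|^2<1$. The method of [8] generates $w_n=(x_n,v_n)$ by
$$x_{n+1}=J_{\tau_1\partial f}\big(x_n-\tau_1(L^*v_n-z)\big),\qquad v_{n+1}=J_{\tau_2\partial g^*}\big(v_n+\tau_2(L(2x_{n+1}-x_n)-r)\big).$$

**Theorem 4.4.** *Assume either the hypotheses of Theorem 4.1 with $p=2$ and a unique minimizer, or that $\mathcal H=\mathbb R^d$, a saddle point exists, and $z$ lies outside the null set of Theorem 4.2. Then*
$$\operatorname{dist}(0,Tw_n)=O(1/n).$$
*Consequently, $\Lambda(x_n,v')-\Lambda(x',v_n)\le O(1/n)$, uniformly for $(x',v')$ in bounded subsets of $\operatorname{dom}f\times\operatorname{dom}g^*$.*

*Proof.* The operator $U(x,v):=(x/\tau_1-L^*v,\ v/\tau_2-Lx)$ defines an equivalent Hilbert norm $\|\cdot\|_U$. As observed in [15], $t_n:=U(w_{n-1}-w_n)\in Tw_n$, so $(w_n)$ is a proximal orbit in this norm. Hence it is bounded, and $s_n:=\|w_n-w_{n-1}\|_U$ is nonincreasing and square summable.

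Below, $C$ denotes varying constants independent of $n$. The argument for (3.2) gives
$$\|t_n-t_{n-1}\|^2\le C(s_{n-1}^2-s_n^2).$$
The proofs of Theorems 3.10 and 4.1 establish $(E_2)$ for arbitrarily large $R$. Thus $\xi_n:=x_n-\bar x$ satisfies $\|\xi_n\|^2\le Cs_n$. By (2.2), for $n\ge2$,
$$\Lambda(w_n)-\Lambda(w_{n-1})\ge s_n^2+\langle t_{n-1}+t_n,\xi_n-\xi_{n-1}\rangle.$$
With $\Psi_n:=\Lambda(\bar w)-\Lambda(w_n)+2\langle t_n,\xi_n\rangle$, this becomes
$$s_n^2\le\Psi_{n-1}-\Psi_n+\langle t_n-t_{n-1},\xi_n+\xi_{n-1}\rangle.$$
Here $|\Psi_n|\le Cs_n$ by (2.3), and the last term is at most
$$Cs_{n-1}\sqrt{s_{n-1}-s_n}\le\tfrac12s_{n-1}^2+C(s_{n-1}-s_n).$$
Summing over $n>j$ shows that $\Sigma_j:=\sum_{n\ge j}s_n^2$ satisfies $\Sigma_j\le Cs_j$. Hence $\Sigma_j^2\le C(\Sigma_j-\Sigma_{j+1})$, which implies $\Sigma_j=O(1/j)$. Since $js_{2j}^2\le\Sigma_j$, we get $s_n=O(1/n)$. The gap estimate follows from (2.1). □

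## 5. Optimality of the rates

Throughout this section, $\gamma_n=\beta/2$ and there are no errors. In instances of (P), we take $m=1$, $h=0$, $\ell_1^*=0$ and $r=0$. The examples depend on the accuracy or on the iteration count, so the lower bounds concern rates that are uniform over problems.

We identify $\mathbb R^2$ with $\mathbb C$ and use the following observation.

**(R)** Let $\zeta$ be $1-\vartheta^2+i\vartheta$ or $(1\pm i\vartheta)^{-1}$. If $\vartheta>0$ is small enough, then for every $w\in\mathbb C$ there is an $n\ge\vartheta^{-2}$ with $|\operatorname{Re}(\zeta^nw)|\ge|w|/4$.

Indeed, $1-\vartheta^2\le|\zeta|^2\le1$, so $|\zeta|^n\ge1/3$ for $n\le2\vartheta^{-2}$. Since $|\arg\zeta|/\vartheta\to1$, the argument of $\zeta^nw$ comes within $2\vartheta$ of $0$ for some $n\in[\vartheta^{-2},2\vartheta^{-2}]$.

**Proposition 5.1.** *Let $p\ge2$ and $\mu,R,\beta>0$. For every small enough $\varepsilon>0$, there are an instance of (P) with $\mathcal H=\mathcal G=\mathbb R$, satisfying (Q), $F(x)\ge\mu|x|^p$, $F(0)=0$ and $(E_p)$, and a run obeying (3.1), such that $|x_n|>\varepsilon$ for some*
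$$n\ge4\,(\beta\mu R^{p-2})^{-2}\Big(\frac R{9\varepsilon}\Big)^{2p-2}.$$

*Proof.* Put $a:=9\varepsilon$ and $\theta:=\mu a^{p-1}/R$. Take
$$f(x):=\mu\max\{|x|^p-a^p,0\},\qquad g:=R|\cdot|,\qquad L:=\theta,\qquad z:=0.$$
Then $F(x)\ge\mu|x|^p$ and $\bar w=0$. Since $\operatorname{dom}g^*=[-R,R]$, inequality (2.1) gives $(E_p)$. We have $Bw=-i\theta w$, which is $\frac1\beta$-Lipschitzian for small $a$.

Let $\vartheta:=\beta\theta/2$ and $w_0:=a/2$. For small $a$ and $|w_n|\le a/2$, the resolvent fixes $y_n=(1+i\vartheta)w_n$. By induction, $w_n=(1-\vartheta^2+i\vartheta)^nw_0$. By (R), $|x_n|\ge a/8>\varepsilon$ for some $n\ge\vartheta^{-2}$, which is the stated bound. □

Thus, for a unique minimizer and $\beta\mu R^{p-2}\le1$, Theorem 3.7 is sharp up to a factor depending only on $p$ and $k$. The next result gives the corresponding sharpness of Theorem 3.10 when $\beta\sigma\delta\le\sqrt d\,R$ and $\delta\le1/30$.

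**Proposition 5.2.** *Let $d,N\ge1$, $R,\beta,\sigma>0$, $0<\delta\le1/30$ and $z\sim\mathcal N(0,\sigma^2\mathrm{Id})$. There is a saddle operator $A$ on $\mathbb R^d\oplus\mathbb R^d$ such that, with probability greater than $\delta$, the operator $A-z$ has a zero of norm at most $R$ and the run with $B=0$ and $w_0=0$ satisfies*
$$\sup_{n\ge N}\sqrt n\,\operatorname{dist}(x_n,X)\ge\frac{\sqrt d\,R^2}{240\,\beta\sigma\delta}.$$

*Proof.* For a large integer $K$, put
$$b:=R/2,\qquad a:=\frac b{2K\sqrt d},\qquad\theta:=\frac{15\sigma\delta}{2Kbd}.$$
Let $\varphi$ and $W$ be continuous functions on $\mathbb R$ such that, on each interval $[(2j-1)a,(2j+1)a]$, the function $\varphi$ is affine with slope $2j\theta b$ and $W(x)=(-1)^j(x-2ja)$. On $[-2Ka,2Ka]^d\times[-b,b]^d$, define
$$\Lambda(x,v):=\sum_{l=1}^d\big(\varphi(x^l)+\theta v^lW(x^l)\big).$$
The slopes $2j\theta b+(-1)^j\theta v^l$ are nondecreasing in $j$, so $\Lambda$ is convex-concave. It is also continuous, so $A:=T_\Lambda$ is maximally monotone [19]. The iteration is the proximal point algorithm, acting separately on the pairs $(x^l,v^l)$.

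Consider the event that one coordinate satisfies $|z^l-2j\theta b|\le\theta b/2$ for some $0<|j|<K$, while all others have modulus at least $2K\theta b=15\sigma\delta/d$. The first condition describes a subset of $[-\sigma,\sigma]$ of length at least $15\sigma\delta/(2d)$. On that interval, the Gaussian density lies between $0.24/\sigma$ and $0.4/\sigma$. The event therefore has probability at least $1.8\,\delta(1-12\delta)>\delta$.

On this event, the other pairs have the solutions $(\pm2Ka,0)$, and the distinguished pair has the solution
$$w^*:=\big(2ja,\ (-1)^j(z^l-2j\theta b)/\theta\big).$$
Together they form a zero of norm at most $R$. On the open disc of radius $a$ about $w^*$, the operator of the distinguished pair is $w\mapsto\pm i\theta(w-w^*)$. Its convex zero set is thus $\{w^*\}$, and its iterates, again written $w_n$, converge to $w^*$.

These iterates start outside the disc. Let $n_0$ be the first index inside it, and put $\vartheta:=\beta\theta/2$. For all $n\ge n_0$, the iterates stay in the disc and
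$$w_{n-1}-w^*=(1\pm i\vartheta)(w_n-w^*).$$
For large $K$, this gives $|w_{n_0}-w^*|\ge a/2$. By (R), $\operatorname{dist}(x_n,X)\ge a/8$ for some $n\ge\vartheta^{-2}\ge N$. Finally, $a/(8\vartheta)$ equals the stated bound. □

In both examples, $1/\beta$ can be made the exact Lipschitz constant of $B$ by adjoining an uncoupled dual coordinate, started at $0$, on which $B$ acts as $v\mapsto v/\beta$. The coupling in Proposition 5.2 is not bilinear, so we show separately that the exponent $1/2$ is optimal for (P) with random $z$.

**Proposition 5.3.** *Let $z\sim\mathcal N(0,1)$. For every large enough $n$, there is an instance of (P) with $\mathcal H=\mathbb R$, $\mathcal G=\mathbb R^2$ and $\beta=1$ such that, with probability at least $1/2$, the saddle point has norm at most $3$ and the run from $w_0=0$ satisfies $|x_n-\bar x|\ge1/(240\sqrt n)$.*

*Proof.* Put $a:=1/(4\sqrt n)$, $f(x):=x^2/2$ and $Lx:=(x,0)$. Define
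$$g^*(v,s):=\frac{v^2}2+\frac{a^2}2\big(s^2-s\sin(v/a)\big)\quad\text{for }|s|\le1,$$
and $g^*:=\infty$ elsewhere. On this strip, the Hessian has positive diagonal and determinant at least $a^2/4$, so $g^*$ is convex. The saddle point is determined by
$$\bar x+\bar v=z,\qquad\bar s=\tfrac12\sin(\bar v/a),\qquad\bar x-\bar v=-\tfrac a8\sin(2\bar v/a).$$
Thus $z/a=2\bar v/a-\frac18\sin(2\bar v/a)$, and so
$$|\bar x-z/2|=\tfrac a{16}|\sin(2\bar v/a)|\ge\tfrac a{18}|\sin(z/a)|.$$

Write $w_j=(x_j,v_j,s_j)$ and $\zeta_j:=(x_j-z/2)+i(v_j-z/2)$. The resolvent equations give $|s_{j+1}|\le|s_j|+a^2/4$ and
$$\zeta_{j+1}=\big(\tfrac12+\tfrac i6\big)\zeta_j+\tfrac i3\big(1+\tfrac i2\big)\xi_j,\qquad\text{where }|\xi_j|\le\tfrac a2|s_{j+1}|.$$
The two coefficients have moduli at most $3/5$ and $2/5$. Therefore
$$|x_n-z/2|\le(3/5)^n|z|+na^3/8=(3/5)^n|z|+a/128.$$
If $|z|\le3$, $|\sin(z/a)|\ge1/2$ and $n$ is large, then $\|\bar w\|\le3$ and $|x_n-\bar x|\ge a/60$. The probability of this event tends to $\frac23\mathbb P(|z|\le3)>\frac12$. □

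Finally, Theorem 3.7 does not extend to the general inclusions of [9, 17].

**Proposition 5.4.** *For every $n\ge1$, there is a skew linear operator $T=B$ on $\mathbb R^2\oplus\mathbb R^2$ with $\|T\|\le2$ and $\operatorname{zer}T=\{0\}$, satisfying $(E_2)$ with $\mu=R=1$, such that a run with $A=0$, $\beta=1/2$ and $\|w_0\|=1$ has $\|x_n\|\ge n^{-1/4}/4$.*

*Proof.* Let $a:=n^{-1/4}$ and $T(x,v):=(ix+av,-ax)$ on $\mathbb C\oplus\mathbb C$. This is the primal-dual operator of [9] for the primal operator $x\mapsto ix$ and the constraint $ax=0$. If $\|(x,v)\|\le2$ and $t=T(x,v)$, then $a|x|\le\|t\|$ and $|x|\le\|t\|+2a$. Hence $|x|^2\le4\|t\|$, which is $(E_2)$.

Let $\theta\in[a^2/2,a^2]$ solve $\theta^2+\theta=a^2$. The vector $(i\theta/a,1)$ is an eigenvector for $-i\theta$. Normalizing it gives a starting point with $|x_0|\ge a/3$. Each step multiplies it by $1-\vartheta^2+i\vartheta$, where $\vartheta=\theta/4$. As $n\vartheta^2\le1/16$, we get $|x_n|\ge\frac{15}{16}|x_0|\ge a/4$. □
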